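# On robustness of continuous solvability of equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Metric regularity guarantees that a solution of $y\in F(x)$ survives small changes of $y$. It does not guarantee that solutions can be followed continuously. We ask how small an additive perturbation can be if it makes this impossible. For closed-graph set-valued mappings between finite dimensional normed spaces, we show that this topological threshold equals the best linear rate of a continuous solution operator. When finite, it is attained by a $C^1$ perturbation of rank one. In particular, if a continuous solution operator, with no estimate at all, exists after every $C^1$ perturbation with zero derivative at the reference point, then there is one with a linear estimate. In finite dimensions we also obtain a necessary and sufficient form of Clarke's inverse function theorem and a topological formula for the weak slope of a continuous function. For closed-graph mappings from complete metric spaces into Banach spaces we prove the metric part of the result: the rate, when finite, is the least Lipschitz constant of a perturbation which reduces it to zero.

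**Keywords:** metric regularity, radius theorem, Bartle–Graves theorem, continuous solution operator, weak slope, critical point.

## 1. Introduction

Consider an inclusion $y\in F(x)$, and suppose that a solution is known for some value $v$ of the parameter. When $v$ is replaced by a nearby $y$, we would like to correct the solution. Two things can be asked of the correction: that it be of the order of $\|y-v\|$, and that it depend continuously on the old solution and on $y$. The first requirement is metric regularity, whose robustness has been studied in detail. This paper is about the second. Its main finding is that in finite dimensions the second requirement is robust only when both can be met by one and the same correction.

Throughout, $X$ is a complete metric space, $Y\ne\{0\}$ is a Banach space, and $F:X\rightrightarrows Y$ has closed graph $\Gamma$. Points of $\Gamma$ are written $z=(x,v)$, $z'=(x',v')$, and $d(z,z')=d(x,x')+\|v-v'\|$. The reference point is $\bar z=(\bar x,\bar y)\in\Gamma$. Recall that the rate of covering $\operatorname{Sur}F(\bar z)$ is the supremum of those $r$ for which $B(v,rt)\subset F(B(x,t))$ for all $z\in\Gamma$ near $\bar z$ and all small $t$. Metric regularity means that this rate is positive.

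A *solution operator* for $F$ near $\bar z$ is a continuous mapping $S:U\times V\to X$, where $U$ is a neighborhood of $\bar z$ in $\Gamma$ and $V$ is a neighborhood of $\bar y$, such that
$$y\in F(S(z,y)),\qquad S(z,y)=x\ \text{ if } y=v .$$
If one exists, we say that $F$ is *topologically regular* near $\bar z$. This is a local form of the definition of a fibre space given by Hurewicz, Steenrod (1941), applied to the projection $\Gamma\to Y$. If $S$ can be chosen so that, for some $r>0$,
$$r\,d(S(z,y),x)\le\|y-v\|,\tag{1}$$
we say that $F$ is *continuously regular* near $\bar z$. The supremum of such $r$ is denoted $\operatorname{CSur}F(\bar z)$, and is zero if there are none. A continuously regular mapping has a continuous and calm local right inverse through every point of the graph near $\bar z$, as in the theorem of Bartle, Graves (1952).

It is immediate that topological regularity holds on an open subset of $\Gamma$, that $\operatorname{CSur}F$ is lower semicontinuous, and that $\operatorname{CSur}F\le\operatorname{Sur}F$. The function $x^3$ is topologically but not metrically regular near zero. The mapping $F_0$ with $F_0^{-1}(y)=\{y^+,-y^+\}$, $y\in\mathbb R$, is metrically but not topologically regular near zero.

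If $H:X\to Y$ is continuous, we identify $\Gamma$ with the graph of $F+H$ by $(x,v)\mapsto(x,v+H(x))$, and speak of properties of $F+H$ near $z\in\Gamma$. The Lipschitz modulus of $H$ at $\bar x$ is $\operatorname{lip}H(\bar x)$.

For metric regularity the picture is as follows. By Miljutin's theorem (Dmitruk, Miljutin, Osmolovskii, 1980), adding $H$ reduces $\operatorname{Sur}F(\bar z)$ by at most $\operatorname{lip}H(\bar x)$. Dontchev, Lewis, Rockafellar (2003) proved that in finite dimensions $\operatorname{Sur}F(\bar z)$ is exactly the distance to irregularity, and that linear perturbations of rank one suffice. Ioffe (2003) derived this from a slope criterion and proved exactness of Miljutin's estimate for continuous single-valued mappings on metric spaces. Gfrerer, Kruger (2023) extended exactness to set-valued mappings between Asplund spaces. For strong regularity, where solutions are locally unique, the radius was found by Dontchev, Rockafellar (2004).

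When solutions are not unique, the results on continuous right inverses closest to ours give sufficient conditions. Dontchev (2004) treats regular mappings with locally convex-valued inverses, and their Lipschitz perturbations. Arutyunov, Zhukovskiy (2016) introduce a related notion of strong covering and prove its stability under small Lipschitz perturbations. Arutyunov, Izmailov, Zhukovskiy (2020) treat Lipschitz mappings with surjective Clarke Jacobians. Our main theorem determines exactly when the existence of a solution operator is robust, and how robust it is.

**Theorem 1.1.** *Let $X$ and $Y$ be finite dimensional normed spaces, let $F:X\rightrightarrows Y$ have closed graph $\Gamma$, let $\bar z\in\Gamma$, and put $r=\operatorname{CSur}F(\bar z)\in[0,\infty]$.*

*(a) If $H$ is continuous and $\operatorname{lip}H(\bar x)<r$, then $F+H$ is continuously, hence topologically, regular near $\bar z$.*

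*(b) If $r<\infty$, there are a unit vector $e\in Y$ and a $C^1$ function $h$ on $X$ with $\|h'(\bar x)\|=r$ such that $F+h(\cdot)e$ is not topologically regular near $\bar z$.*

*(c) If $r<\infty$, there are also points $z_n=(x_n,v_n)\to\bar z$ of $\Gamma$ and polynomials $q_n$ of degree at most two, with $\|q_n'(x_n)\|\to r$, such that $F+q_n(\cdot)e$ is not topologically regular near $z_n$.*

Part (a) is a routine iteration. The content lies in (b) and (c), which need no assumption on the graph beyond closedness. The case $r=0$ is an open mapping principle, in which a qualitative hypothesis produces a linear estimate.

**Corollary 1.1.** *A closed-graph mapping $F$ between finite dimensional normed spaces is continuously regular near $\bar z$ if and only if $F+H$ is topologically regular near $\bar z$ for every $C^1$ mapping $H$ with $H'(\bar x)=0$.*

The classes of perturbations are sharp. In (b) one cannot take $h$ of class $C^2$: the function $x|x|^{1/2}$ has $r=0$ at the origin, and remains a local homeomorphism after adding any $C^2$ function with zero derivative there. In (c) one cannot take $q_n$ linear (Example 4.1).

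The usual proofs of radius theorems locate the obstruction to regularity at a minimum point supplied by a variational principle. The example $F_0$ shows that here there may be no such point. We replace the slope by the weak slope (Section 2), and reduce the problem to one linear functional on the graph (Section 3). The main step, in Section 4, assembles deformations of uncontrolled speed into a deformation with a linear rate. The last section proves exactness of the Miljutin-type estimate for $\operatorname{CSur}$ in general spaces. We do not know whether Theorem 1.1(b), with Lipschitz perturbations, extends to infinite dimensions.

## 2. Weak slope and a criterion for continuous regularity

The following concept is due to Degiovanni, Marzocchi (1994); see also Katriel (1994) and Ioffe, Schwartzman (1996).

**Definition 2.1.** *Let $g$ be a continuous function on a metric space $M$. The weak slope $|dg|(z_0)$ is the supremum of those $\sigma\ge0$ for which there are a neighborhood $V$ of $z_0$, a $\tau>0$ and a continuous $\eta:V\times[0,\tau]\to M$ with*
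$$d(\eta(z,t),z)\le t,\qquad g(\eta(z,t))\le g(z)-\sigma t.\tag{2}$$

The weak slope is lower semicontinuous, and its positivity is unaffected by a bi-Lipschitz change of the metric. Moreover,
$$|d(g+h)|(z_0)\ge|dg|(z_0)-\operatorname{lip}h(z_0).\tag{3}$$
If $g$ is a continuous function on $P\times M$, with $P$ a metric space, we say that $g$ *descends at rate $\sigma$* at $(p_0,z_0)$ if a single $\eta$ satisfies (2) for all the functions $g(p,\cdot)$ with $p$ near $p_0$.

Our parameters will be the pairs $p=(z,y)$ in
$$P_\delta=\{(z,y)\in\Gamma\times Y:\ d(z,\bar z)<\delta,\ 0<\|v-y\|<\delta\}.$$
For such a pair we write $R=\|v-y\|$.

**Theorem 2.1.** *Let $\rho,\delta>0$, $0<\varepsilon<1$ and $\sigma>6\varepsilon$. Let $g$ be a continuous function on $P_\delta\times\Gamma$. Suppose that, whenever $p=(z,y)\in P_\delta$ and $d(z',z)\le R/2$, the function $g$ descends at rate $\sigma$ at $(p,z')$ and*
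$$\big|\,g(p,z')-\rho\,d(x',x)-\|v'-y\|\,\big|\le\varepsilon R.\tag{4}$$
*Then $\operatorname{CSur}F(\bar z)\ge\rho$.*

Two lemmas are needed. The first is the Ljusternik–Graves iteration. The second is a parametric version of the deformation theorem of Corvellec, Degiovanni, Marzocchi (1993).

**Lemma 2.1.** *Let $\rho>0$ and $0<q<1$. Suppose there is a continuous $T:P_\delta\to\Gamma$ such that $(x',v')=T(z,y)$ satisfies*
$$\rho\,d(x',x)+\|v'-y\|\le q\|v-y\|.\tag{5}$$
*Then $\operatorname{CSur}F(\bar z)\ge\rho$.*

*Proof.* By (5), $d(T(z,y),z)\le CR$ with $C=2+1/\rho$. So $T$ extends continuously by $T(z,v)=z$. Put $z_0=z$, $z_{k+1}=T(z_k,y)$ and $R_k=\|v_k-y\|$. Then $R_k\le q^kR$ and $d(z_{k+1},z_k)\le Cq^kR$.

For $(z,y)$ near $(\bar z,\bar y)$ the iterates are therefore defined, and they converge uniformly to a point $(S(z,y),y)\in\Gamma$. Summing the inequalities $\rho\,d(x_{k+1},x_k)\le R_k-R_{k+1}$ gives (1) with $r=\rho$. ∎

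**Lemma 2.2.** *Let $P$ be a metric space, let $\sigma>0$, and let $g:P\times\Gamma\to\mathbb R$, $\zeta:P\to\Gamma$ and $c:P\to(0,\infty)$ be continuous. Suppose that $g$ descends at rate $\sigma$ at every $(p,z)$ with $\sigma d(z,\zeta(p))\le c(p)$. Then there is a continuous $\zeta':P\to\Gamma$ with*
$$\sigma d(\zeta'(p),\zeta(p))\le c(p),\qquad g(p,\zeta'(p))=g(p,\zeta(p))-c(p).$$

*Proof.* Put $f(p,z)=g(p,z)-g(p,\zeta(p))+c(p)$. Write $(p,z')\preceq(p,z)$ if $\sigma d(z',z)+f(p,z')\le f(p,z)$. This relation is transitive. Let $O$ be the set of all $(p,z)\preceq(p,\zeta(p))$ with $f(p,z)>0$.

Given a point of $O$, take the corresponding $\eta$. Shrink the neighborhood of the point and $\tau$ so that $f(p,\eta(z,t))>0$ there. Take a continuous $\lambda:O\to[0,\tau]$, positive at the point and supported in the neighborhood. The mapping $E((p,z),t)=(p,\eta(z,t\lambda(p,z)))$, extended by the identity, is continuous from $O\times[0,1]$ to $O$. It satisfies $E(u,0)=u$ and $E(u,t)\preceq u$, and it strictly decreases $f$ when $t\lambda(u)>0$.

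Choose a locally finite partition of unity $(\theta_i)$ on $O$ subordinate to the sets $\{\lambda>0\}$, with corresponding mappings $E_i$, and order the indices linearly. Let $Qu$ be the result of applying the mappings $E_i(\cdot,\theta_i(u))$ to $u$ in this order. Locally only finitely many of them differ from the identity, so $Q:O\to O$ is continuous and $Qu\preceq u$. Considering the first $i$ with $\theta_i(u)>0$, we see that $f(Qu)<f(u)$.

The sequence $Q^ku$ has constant first component. It is Cauchy, because $\sigma d(Q^lu,Q^ku)\le f(Q^ku)-f(Q^lu)$ for $l\ge k$. Let $Q^\infty u$ be its limit. If $f(Q^\infty u)$ were positive, the limit would be a fixed point of $Q$ in $O$, which is impossible. Hence
$$f(Q^ku)\to0,\qquad\sigma d(Q^\infty u,Q^ku)\le f(Q^ku).$$
Given $u_0$ and $\varepsilon>0$, there is thus a $k$ such that $Q^\infty$ is within $\varepsilon$ of the continuous mapping $Q^k$ on a neighborhood of $u_0$. So $Q^\infty$ is continuous. Define $\zeta'$ by $(p,\zeta'(p))=Q^\infty(p,\zeta(p))$. ∎

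*Proof of Theorem 2.1.* Apply Lemma 2.2 with $\zeta(p)=z$ and $c(p)=3\varepsilon R$, noting that $c(p)/\sigma<R/2$. For $z'=\zeta'(p)$, two applications of (4) give
$$\rho\,d(x',x)+\|v'-y\|\le g(p,z')+\varepsilon R=g(p,z)-2\varepsilon R\le(1-\varepsilon)R .$$
Now apply Lemma 2.1. ∎

Lemma 2.1 also gives the analogue of Miljutin's theorem, and with it Theorem 1.1(a). Results of this kind are known (Dontchev, 2004; Arutyunov, Zhukovskiy, 2016).

**Proposition 2.1.** *If $H:X\to Y$ is continuous and $\operatorname{lip}H(\bar x)<\infty$, then*
$$\operatorname{CSur}(F+H)(\bar z)\ge\operatorname{CSur}F(\bar z)-\operatorname{lip}H(\bar x).$$

*Proof.* Let $S$ satisfy (1), let $\operatorname{lip}H(\bar x)<L$, and let $0<\rho<r-L$. For $w\in(F+H)(x)$ put
$$x'=S\big((x,w-H(x)),\,y-H(x)\big),\qquad w'=y-H(x)+H(x').$$
Near the reference point we have $w'\in(F+H)(x')$ and
$$\rho\,d(x',x)+\|w'-y\|\le\frac{\rho+L}{r}\,\|w-y\|.$$
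So Lemma 2.1 applies to $F+H$. ∎

## 3. The finite dimensional case: linear perturbations

In this section and the next, $X$ and $Y$ are finite dimensional normed spaces. Call a pair $\xi=(x^*,y^*)$ with $\|y^*\|=1$ *critical* if the restriction to $\Gamma$ of
$$\xi(z)=\langle x^*,x\rangle+\langle y^*,v\rangle$$
has zero weak slope at $\bar z$. By (3), the critical pairs form a closed set. They play the role which the coderivative plays in the regularity criterion of Mordukhovich (1993).

**Theorem 3.1.** *With the convention $\min\emptyset=\infty$,*
$$r:=\operatorname{CSur}F(\bar z)=\min\{\|x^*\|:\ (x^*,y^*)\text{ is critical}\}.$$
*Suppose the minimum is attained at $(x^*,y^*)$. Let $\|e\|=\langle y^*,e\rangle=1$ and $Ax=\langle x^*,x\rangle e$. Then $\operatorname{CSur}(F+tA)(\bar z)=(1-t)r$ for $0\le t\le1$.*

*Proof.* Denote the minimum by $r^*$.

**1.** Suppose $r^*<\infty$, and let $\xi$, $e$, $A$ be as in the statement. Then $\xi(z)=\langle y^*,v+Ax\rangle$. Assume that $F+A$ has a solution operator $S$ satisfying an estimate of the form (1). For $z\in\Gamma$ near $\bar z$ and small $t\ge0$, put $w=v+Ax$ and
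$$x_t=S((x,w),w-te),\qquad v_t=w-te-Ax_t .$$
Then $z_t=(x_t,v_t)\in\Gamma$ depends continuously on $(z,t)$. We have $\xi(z_t)=\xi(z)-t$, and $d(z_t,z)\le Ct$ for a constant $C$. This contradicts criticality of $\xi$.

Hence $\operatorname{CSur}(F+A)(\bar z)=0$. By Proposition 2.1, $\operatorname{CSur}(F+tA)(\bar z)\le(1-t)r^*$ for $0\le t\le 1$.

**2.** Let $0<\rho<r^*$. The compact set $\Xi=\{\|x^*\|\le\rho,\ \|y^*\|=1\}$ contains no critical pair. A deformation satisfying (2) for one functional satisfies it, with half the rate, for all nearby functionals. By compactness there are $\sigma,\tau>0$ and an open neighborhood $U$ of $\bar z$ in $\Gamma$ such that each $\xi\in\Xi$ has a deformation $\eta_\xi$ on $U\times[0,\tau]$ satisfying (2) with rate $2\sigma$.

Fix $0<\varepsilon<\min\{1,\sigma/6\}$. Take a norm $N$ on $Y$, of class $C^1$ off the origin, with $\|\cdot\|\le N\le(1+\varepsilon/3)\|\cdot\|$. Mollifying $\rho\|\cdot\|$, take a $C^1$ function $k$ on $X$ with $\|k'\|\le\rho$ and $|k-\rho\|\cdot\||\le\varepsilon/2$. For $p=(z,y)\in P_\delta$ set
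$$g(p,z')=R\,k\big((x'-x)/R\big)+N(v'-y).$$
Choose $\delta$ so small that $z'\in\Gamma$ and $d(z',z)\le R/2$ imply $z'\in U$. For such $z'$ we have $R/2\le\|v'-y\|\le3R/2$, so (4) holds.

Since $\langle N'(w),w\rangle=N(w)\ge\|w\|$, we have $\|N'(w)\|\ge1$ for $w\ne0$. The derivative of $g(p,\cdot)$ at $z'$ is therefore $\lambda\xi$, with $\lambda\ge1$ and $\xi\in\Xi$. Near $(p,z')$ the derivative differs from $\lambda\xi$ by less than $\sigma$. By the mean value theorem, $\eta_\xi$ makes $g$ descend at rate $2\lambda\sigma-\sigma\ge\sigma$ at $(p,z')$. Theorem 2.1 gives $r\ge\rho$.

Thus $r=r^*$. The inequality $\operatorname{CSur}(F+tA)(\bar z)\ge(1-t)r$ follows from Proposition 2.1. ∎

**Corollary 3.1.** *(a) If $F$ is single-valued and Lipschitz near $\bar x$, then*
$$\operatorname{CSur}F(\bar z)=\min_{\|y^*\|=1}|d(y^*\circ F)|(\bar x).$$

*(b) Suppose that near $\bar z$ the graph $\Gamma$ is a topological manifold, without boundary, of dimension $\dim Y$. Then $F^{-1}$ has a single-valued Lipschitz localization around $(\bar y,\bar x)$ if and only if no pair $(0,y^*)$ is critical.*

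*Proof.* (a) The mapping $x\mapsto(x,F(x))$ is bi-Lipschitz near $\bar x$. So a critical pair satisfies $|d(x^*+y^*\circ F)|(\bar x)=0$, and then $|d(y^*\circ F)|(\bar x)\le\|x^*\|$ by (3). This proves the inequality $\ge$.

Conversely, let $S$ satisfy (1) and let $\|y^*\|=\|e\|=\langle y^*,e\rangle=1$. The deformation $S((x,F(x)),F(x)-rte)$ shows that $|d(y^*\circ F)|(\bar x)\ge r$.

(b) By Theorem 3.1, the condition means that $F$ is continuously regular. A Lipschitz localization of $F^{-1}$ is clearly a solution operator satisfying (1).

Conversely, let $S$ satisfy (1) and put $\phi(y)=S(\bar z,y)$. By invariance of domain, the continuous injection $y\mapsto(\phi(y),y)$ parametrizes a neighborhood of $\bar z$ in $\Gamma$. Near the reference point we then have $x=\phi(v)$ and $S(z,y)=\phi(y)$, and (1) says that $\phi$ is Lipschitz. ∎

**Remark 3.1.** In particular, a locally Lipschitz $F:\mathbb R^n\to\mathbb R^n$ has a Lipschitz local inverse at $\bar x$ if and only if $y^*\circ F$ has positive weak slope at $\bar x$ for every $y^*\ne0$. The sufficient condition of Clarke (1976) is the same statement with "zero is not a Clarke subgradient" in place of "positive weak slope". An exact criterion of a different, primal, nature was given by Kummer (1991).

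The weak slope is at least the distance from zero to Clarke's subdifferential (Degiovanni, Marzocchi, 1994, Theorem 2.17). So (a) also contains the local existence of continuous right inverses proved by Arutyunov, Izmailov, Zhukovskiy (2020).

## 4. The finite dimensional case: loss of topological regularity

The perturbation of Theorem 3.1 destroys the estimate (1). We now show that a further perturbation with zero derivative destroys all solution operators. The same argument gives a topological meaning to the weak slope.

Let $g$ be continuous on $X$, let $x\in X$, and put $O=\{g<g(x)\}$. Call $x$ *homotopically regular* for $g$ if $x$ lies in the closure of $O$, and every neighborhood $V$ of $x$ contains a neighborhood $V'$ of $x$ such that all continuous maps of spheres into $V'\cap O$ are null-homotopic in $V\cap O$. Otherwise call $x$ *homotopically critical*. Local minima and nondegenerate saddles are homotopically critical, while the origin is homotopically regular for $x^3$.

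**Theorem 4.1.** *Let $f$ be a continuous function on a finite dimensional normed space. Then $|df|(\bar x)$ is the minimum of $\|h'(\bar x)\|$ over all $C^1$ functions $h$ such that $\bar x$ lies in the closure of the set of homotopically critical points of $f+h$. Here $\min\emptyset=\infty$.*

Limits of this type, with cohomology in place of homotopy, define the homological subdifferential of Vichery (2013). Theorem 4.1 says that the homotopical version recovers exactly the metric quantity of Definition 2.1.

We work with a property that involves no rate.

**Definition 4.1.** *A continuous function $g$ on a metric space $M$ can be lowered at $z_0$ if there are a neighborhood $V$ of $z_0$ and a continuous $\eta:V\times[0,1]\to M$ such that $\eta(z,0)=z$, and $g(\eta(z,t))<g(z_0)$ whenever $g(z)\le g(z_0)$ and $t>0$.*

For an open set $N\subset M$, an *$N$-deformation* is a continuous $D:M\times[0,1]\to M$ with $D(\cdot,0)=\mathrm{id}$ which fixes the points outside $N$ and keeps the points of $N$ in $N$. Performing two $N$-deformations in succession gives an $N$-deformation.

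The first lemma is an elementary counterpart of the non-characteristic deformation lemma of Kashiwara, Schapira (1990, Proposition 2.7.2).

**Lemma 4.1.** *Let $\varphi,\psi$ be continuous functions on $M$, let $0<\theta<1$, and let $L=\{\theta\psi\le\varphi\le\psi\}$ be compact. Suppose that for each $s\in[\theta,1]$ the function $g_s=\varphi-s\psi$ can be lowered at every point of $L$. Then for every open $N\supset L$ and every compact $C\subset\{\varphi<\psi\}$ there is an $N$-deformation $D$ with $D(C,1)\subset\{\varphi<\theta\psi\}$.*

*Proof.* Fix $s$, and consider the compact set $L_s=L\cap\{g_s=0\}$. For $z_0\in L_s$ take $\eta$ from Definition 4.1. Let $\lambda\ge0$ be continuous and positive at $z_0$, with small support and small values. Then $\eta(z,t\lambda(z))$, extended by the identity, is an $N$-deformation. It preserves $\{g_s<0\}$. At $t=1$ it sends each point of $L_s$ with $\lambda>0$ into $\{g_s<0\}$, and it fixes the other points of $L_s$.

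Finitely many of the sets $\{\lambda>0\}$ cover $L_s$. Performing the corresponding deformations in succession, we obtain an $N$-deformation $D_s$ for which the open set
$$G_s=\{z:\ g_s(D_s(z,1))<0\}$$
contains $\{g_s<0\}\cup L_s$.

We claim that $\{g_{s'}<0\}\subset G_s$ for all $s'\in(s,1]$ close enough to $s$. Indeed, a point outside $G_s$ with $g_{s'}<0$ satisfies $s\psi\le\varphi<s'\psi$. So $\psi>0$ there, and the point lies in $L$. If such points existed for a sequence $s'\downarrow s$, they would accumulate at a point of $L_s\setminus G_s$, and this set is empty.

Let $I$ be the set of $s\in[\theta,1]$ such that some $N$-deformation takes $C$ into $\{g_s<0\}$. It contains $1$. It is relatively open, since $C$ is compact. By the claim it contains its infimum. Hence $\theta\in I$. ∎

The next lemma is the main step. Let $Z$ be a Euclidean space, let $M\subset Z\times\mathbb R$ be closed, and let $\bar z\in M$. We write points as $z=(u,a)$, and also use $a$ for the last coordinate as a function on $M$. Given $\kappa,\delta>0$, let
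$$P=\{(z,R)\in M\times(0,\delta):\ |z-\bar z|<\delta\}.$$
For $p=(z,R)\in P$ put
$$w_p(u')=\frac{\kappa^2|u'-u|^2}{R},\qquad B_p=\{z'\in M:\ \kappa|u'-u|\le2R,\ |a'-a|\le3R\}.$$

**Lemma 4.2.** *Suppose that for every $p\in P$ the function $w_p$ is a uniform limit on $Z$ of continuous functions $w$ such that, for all $s\in[0,1]$, the function $a+sw$ on $M$ can be lowered at every point of $B_p$. Then $a$ has positive weak slope on $M$ at $\bar z$.*

*Proof.* Lemma 4.1 will provide, for each $p$ separately, a deformation which moves $z$ by $O(R)$ and decreases $a$ by $R/2$. These deformations need not depend continuously on $p$. We join them in finitely many rounds, using nested regions so that a later round cannot undo a completed earlier one. Covers by finitely many disjoint families are used for a similar purpose in selection theory (Uspenskij, 1998).

**1.** Put
$$m=\dim Z+3,\qquad\theta=\frac18,\qquad\gamma=\frac1{6m},\qquad\beta_j=2+6\gamma j\quad(0\le j\le m),$$
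so that $2\le\beta_j\le3$. For $p=(z,R)$ define functions on $M$ by
$$\varphi_p(z')=1+\frac{a'-a}{R},\qquad\omega_p(z')=\frac{w_p(u')}{R}.$$
Note that $\varphi_p(z)=1$ and $\omega_p(z)=0$.

Fix $c=(z_c,R_c)\in P$ and $1\le j\le m$. Choose $w$ as in the hypothesis with $|w/R_c-\omega_c|\le\gamma$, and put $\psi=\beta_j-w/R_c$. On $L=\{\theta\psi\le\varphi_c\le\psi\}$ we have $\psi\ge0$, hence $\omega_c\le3+\gamma$ and $0\le\varphi_c\le3+\gamma$. So $L$ is a compact subset of $B_c$. The function $R_c(\varphi_c-s\psi)$ differs from $a+sw$ by a constant, and can therefore be lowered at every point of $L$.

The open set
$$N_j^c=\{\omega_c<4,\quad\varphi_c+\omega_c<\beta_j+2\gamma,\quad\varphi_c+\theta\omega_c>\theta(\beta_j-2\gamma)\}$$
contains $L$, and $\varphi_c>-1/4$ on it. The compact set
$$C_j^c=\{\omega_c\le6,\quad\varphi_c\ge-2,\quad\varphi_c+\omega_c\le\beta_j-2\gamma\}$$
lies in $\{\varphi_c<\psi\}$. By Lemma 4.1 there is an $N_j^c$-deformation $D_j^c$ such that
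$$\varphi_c+\theta\omega_c<\theta(\beta_j+\gamma)\quad\text{on }D_j^c(C_j^c,1).\tag{6}$$

**2.** Each $c\in P$ has an open neighborhood $W_c$ such that, for $p\in W_c$,
$$|\varphi_p-\varphi_c|+|\omega_p-\omega_c|<\theta\gamma\tag{7}$$
at all points where $\max\{|\varphi_p|,\omega_p\}\le7$ or $\max\{|\varphi_c|,\omega_c\}\le7$. Indeed, for $p$ near $c$ these points stay in a fixed bounded set.

Every open cover of a metric space of dimension at most $m-1$ has an open refinement which is the union of $m$ families, each consisting of pairwise disjoint sets (Ostrand, 1971). This applies to $P\subset\mathbb R^{m-1}$ and the cover $(W_c)$. Let $\mathcal O_1,\dots,\mathcal O_m$ be the families, and assign to each member a point $c$ such that it is contained in $W_c$. Choose continuous $\lambda_j:P\to[0,1]$, with support in the union of $\mathcal O_j$, such that $\max_j\lambda_j=1$ on $P$.

For $p=(z,R)$ put $\zeta_0(p)=z$. If $p$ belongs to a member of $\mathcal O_j$, with assigned point $c$, put
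$$\zeta_j(p)=D_j^c(\zeta_{j-1}(p),\lambda_j(p)).$$
Otherwise put $\zeta_j(p)=\zeta_{j-1}(p)$. The mappings $\zeta_j:P\to M$ are continuous.

**3.** We claim that at the point $\zeta_j(p)$
$$\omega_p<5,\qquad\varphi_p>-1,\qquad\varphi_p+\omega_p<\beta_j+3\gamma,\tag{8}$$
and that, if $\lambda_i(p)=1$ for some $1\le i\le j$, also
$$\varphi_p+\theta\omega_p<\theta(\beta_j+3\gamma).\tag{9}$$
This is clear for $j=0$. In the induction step only the case where $p$ belongs to a member of $\mathcal O_j$ needs attention. Let $c$ be the assigned point.

By (7), (8) and the equality $\beta_{j-1}+4\gamma=\beta_j-2\gamma$, we have $\zeta_{j-1}(p)\in C_j^c$. The point $\zeta_j(p)$ either equals $\zeta_{j-1}(p)$ or lies in $N_j^c$. In both cases it satisfies (8), in the second case by (7).

If $\lambda_j(p)=1$, then (9) follows from (6) and (7). If $\lambda_i(p)=1$ for some $i<j$, then (7) and (9) for $j-1$ give
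$$\varphi_c+\theta\omega_c<\theta(\beta_{j-1}+4\gamma)=\theta(\beta_j-2\gamma)$$
at $\zeta_{j-1}(p)$. This point is therefore outside $N_j^c$ and is not moved, so (9) persists. The claim is proved.

**4.** Write $\zeta_m(z,R)=(u',a')$. Since $\theta(3+3\gamma)<1/2$, inequalities (8) and (9) give
$$|u'-u|<3R/\kappa,\qquad-2R<a'-a<-R/2.$$
Hence $\zeta_m$ extends continuously by $\zeta_m(z,0)=z$. After a linear rescaling of $R$ it satisfies (2) with a positive $\sigma$. ∎

**Lemma 4.3.** *Let $Z=X\times Z_0$ be a product of Euclidean spaces, let $M\subset X\times Z_0\times\mathbb R$ be closed, and let $a$ have zero weak slope on $M$ at $\bar z$. Denote by $\bar x$ and $x_n$ the $X$-components of $\bar z$ and $z_n$.*

*(i) There are $z_n\to\bar z$ in $M$, polynomials $q_n$ on $X$ of degree at most two with $q_n'(x_n)\to0$, and continuous functions $k_n$ on $Z_0$, such that $a+q_n+k_n$ cannot be lowered at $z_n$.*

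*(ii) There are a $C^1$ function $h$ on $X$ with $h'(\bar x)=0$, points $z_n\to\bar z$ in $M$, and continuous functions $k_n$ on $Z_0$, such that $a+h+k_n$ cannot be lowered at $z_n$.*

*Proof.* The hypothesis of Lemma 4.2 fails for $\kappa=1/n$ and $\delta=1/n^2$. For these values all the sets $B_p$ lie within $O(1/n)$ of $\bar z$. Write $w_p=q+k$, where $q(x')=\kappa^2|x'-x|^2/R$ and $k$ is a function on $Z_0$. On $B_p$ we have $|q'|\le4\kappa$. Taking $w=w_p$ gives (i).

For (ii), fix a smooth $\chi:X\to[0,1]$, equal to $1$ near the origin and supported in the unit ball, with $|\chi'|\le2$. If $\kappa|\bar x-x|>2R$, put $\tilde q=q$. Otherwise, for $0<\mu\le R/\kappa$, put
$$\tilde q(x')=q(x')-\chi\big((x'-\bar x)/\mu\big)\big(q(x')-q(\bar x)\big).$$
In the second case $|q'|\le6\kappa$ on $B(\bar x,\mu)$. Hence $|\tilde q-q|\le6\kappa\mu$ everywhere, $|\tilde q'|\le18\kappa$ on $B_p$, and $\tilde q$ is constant near $\bar x$.

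Use the functions $\tilde q+k$ as approximations of $w_p$. We obtain points $z_n\to\bar z$, smooth functions $h_n=s\tilde q$ with $|h_n'(x_n)|\le18/n$, and functions $k_n=sk$, such that $a+h_n+k_n$ cannot be lowered at $z_n$. Moreover, $h_n$ is constant near $x_n$ whenever $x_n=\bar x$. If this happens for infinitely many $n$, take $h=0$.

Otherwise pass to a subsequence along which the numbers $|x_n-\bar x|$ are positive and decrease by a factor of at least four at each step. Choose $0<\mu_n\le|x_n-\bar x|/2$ so that $|h_n'|\le19/n$ on $B(x_n,\mu_n)$, and put
$$h(x)=\sum_n\chi\big((x-x_n)/\mu_n\big)\big(h_n(x)-h_n(x_n)\big).$$
The terms have disjoint supports which do not contain $\bar x$, and the derivative of the term with index $n$ is bounded by $57/n$. So the series converges in $C^1$ and $h'(\bar x)=0$. Near $x_n$ the function $h$ differs from $h_n$ by a constant. ∎

*Proof of Theorem 1.1.* Part (a) follows from Proposition 2.1. Let $r<\infty$, take $x^*,y^*,e,A$ from Theorem 3.1, and let $M$ be the graph of $G=F+A$. Write elements of $Y$ as $v=v_0+ae$, with $v_0\in Z_0=\ker y^*$ and $a=\langle y^*,v\rangle$.

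The linear isomorphism $(x,v)\mapsto(x,v+Ax)$ takes $\Gamma$ to $M$ and the critical functional to $a$. So $a$ has zero weak slope on $M$ at the reference point. This remains true for Euclidean norms on $X$ and $Z_0$, and Lemma 4.3 applies.

Let $h$ and $k$ be continuous functions on $X$ and $Z_0$. Suppose that $G+he$ has a solution operator $S$ near some point of $M$. For $(x,v)\in M$ near this point and small $t\ge0$, put $w=v+h(x)e$ and
$$x_t=S((x,w),w-te),\qquad v_t=w-te-h(x_t)e .$$
Then $(x_t,v_t)\in M$, the component $v_0$ does not change, and $a+h$ decreases by exactly $t$. So $a+h+k$ can be lowered at that point.

By Lemma 4.3(i), therefore, $G+q_ne$ is not topologically regular near $z_n$. The polynomials $x^*+q_n$ prove (c).

By Lemma 4.3(ii), $G+he$ fails to be topologically regular near points which converge to $\bar z$. As topological regularity is an open property, it fails near $\bar z$. The function $x^*+h$ proves (b). ∎

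*Proof of Theorem 4.1.* Let $X$ be the domain of $f$, and put $r=|df|(\bar x)$.

**1.** A point $x$ with $|dg|(x)>0$ is homotopically regular for $g$. Indeed, let $\eta$ satisfy (2) with $\sigma>0$. Then $x$ is in the closure of $O=\{g<g(x)\}$. Given $V$, choose $t>0$ and a ball $V'$ around $x$ such that $\eta(V'\times[0,t])\subset V$ and $g<g(x)+\sigma t$ on $V'$. A map of a sphere into $V'\cap O$ extends to a map of a disk into $V'$. During the time $[0,t]$, the deformation $\eta$ keeps the sphere in $V\cap O$, and it brings the disk into $V\cap O$.

By (3) and lower semicontinuity of the weak slope, it follows that $f+h$ has no homotopically critical points near $\bar x$ when $\|h'(\bar x)\|<r$.

**2.** If a continuous function $g$ has no homotopically critical points in a closed ball $B$ around $x$, then it can be lowered at $x$. This is a standard extension over skeleta. Put $O=\{g<g(x)\}$ and $K=B\cap\{g\le g(x)\}$, so that $K$ lies in the closure of $O$. By compactness, for every $\varepsilon>0$ there is a $\delta>0$ such that, for all $u\in K$, maps of spheres into $O\cap B(u,\delta)$ are null-homotopic in $O\cap B(u,\varepsilon)$.

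Take a locally finite triangulation of $X\times(0,\infty)$ in which the diameter of each simplex is at most the least value of the last coordinate $t$ on it. Consider the simplices which meet $K\times(0,\tau]$, together with their faces. Map each vertex $(u,t)$ to a point of $O$ within $2t$ of $u$. Extend the map over the simplices in order of increasing dimension. On each simplex choose an extension into $O$ whose image has diameter at most the infimum over all such extensions plus the diameter of the simplex.

By induction on the dimension, these extensions exist once $\tau$ is small enough, and the diameters of their images tend to zero as the simplices approach $t=0$. Setting $\eta(u,0)=u$, we obtain a continuous map on $(K\times[0,\tau])\cup(X\times\{0\})$ with values in $O$ for $t>0$. Tietze's theorem extends it to $X\times[0,\tau]$. After rescaling time, this extension lowers $g$ at $x$.

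**3.** Let $r<\infty$, $F(x)=[f(x),\infty)$ and $\bar z=(\bar x,f(\bar x))$. The formulas
$$\eta(x,t)=S\big((x,f(x)),f(x)-\sigma t\big),\qquad S((x,v),y)=\eta\big(x,(v-y)^+/\sigma\big)$$
convert solution operators of rate $\sigma$ into deformations of rate $\sigma$, and conversely. So $\operatorname{CSur}F(\bar z)=r$. Take the pair $(x^*,y^*)$ from Theorem 3.1. Here $y^*=1$, since for $y^*=-1$ the upward shift of the epigraph gives a positive weak slope.

Apply Lemma 4.3(ii) to the epigraph of $f+x^*$, with $Z_0=\{0\}$, and put $g=f+x^*+h$. We obtain points $(x_n,a_n)$ of the epigraph of $g$, with $x_n\to\bar x$, at which the last coordinate cannot be lowered. Clearly $a_n=g(x_n)$. If some $\eta$ lowered $g$ at $x_n$, then
$$((x,a),t)\mapsto\big(\eta(x,t),\ \max\{g(\eta(x,t)),\,a-t\}\big)$$
would lower the last coordinate at $(x_n,a_n)$. So, by Step 2, every neighborhood of $x_n$ contains a homotopically critical point of $g$. The derivative of $x^*+h$ at $\bar x$ has norm $r$, which completes the proof. ∎

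We finish the section by showing that linear perturbations may fail to detect the threshold of Theorem 1.1, even for a metrically regular semialgebraic mapping.

**Example 4.1.** Let $K\subset\mathbb R^d$ be a compact polyhedron which is not contractible but has contractible suspension. Any acyclic polyhedron with nontrivial fundamental group will do. Define $F:\mathbb R^d\times\mathbb R\rightrightarrows\mathbb R$ by
$$t\in F(x,u)\iff x\in(t-u^2)^+K .$$
The inverse is Lipschitz in the Hausdorff metric, so $F$ is metrically regular.

The mapping $F-u^2$ is not topologically regular near the origin. Indeed, given a solution operator $S$ for it and a small $y>0$, the $x$-component of $y^{-1}S((tk,0,t),y)$, where $k\in K$ and $0\le t\le y$, would be a contraction of $K$. By Proposition 2.1, $\operatorname{CSur}F(0)=0$.

Nevertheless, $F+A$ is topologically regular near every point of the graph for every linear $A$ of small norm. Consider first $A=0$, and let $\Gamma_t$ be the level sets of $t$ on $\Gamma$. Put $s=t-u^2$. Near a point with $u\ne0$ or $s\ne0$, the function $t$ is topologically the projection from the product of a polyhedron and an interval. Near the origin, the sets $\Gamma_t\cap\{|u|<\varepsilon\}$ with $|t|<\varepsilon^2$ are contractible: each is an interval, or a suspension of $K$ with two intervals attached. So the family $(\Gamma_t)$ is equi-locally $n$-connected for all $n$.

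By Michael (1956, Theorem 1.2), if a lower semicontinuous mapping from a finite dimensional metric space into a complete metric space has nonempty closed values forming such a family, then a continuous selection on a closed set extends to a neighborhood. Apply this to the mapping $(z,y)\mapsto\Gamma_y$ on $\Gamma\times\mathbb R$, and to the selection $z$ on $\{y=t(z)\}$. The extension yields a solution operator near every point.

Now let $A(x,u)=\langle\alpha,x\rangle+\beta u$, with $|\langle\alpha,k\rangle|<1$ on $K$. Writing $x=s^+k$, we have
$$t+A(x,u)=\big(s+s^+\langle\alpha,k\rangle\big)+(u+\beta/2)^2-\beta^2/4 .$$
Up to a constant, this is the composition of $t$ with the homeomorphism of $\Gamma$ induced by $(k,s,u)\mapsto(k,\,s+s^+\langle\alpha,k\rangle,\,u+\beta/2)$. Hence $F+A$ is topologically regular as well.

## 5. A robustness estimate in general spaces

In infinite dimensions we can prove exactness of the estimate of Proposition 2.1. The argument does not show that topological regularity is lost.

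**Theorem 5.1.** *Let $X$ be a complete metric space, let $Y$ be a Banach space, and let $F:X\rightrightarrows Y$ have closed graph, with $r=\operatorname{CSur}F(\bar z)<\infty$. Then there is an $r$-Lipschitz mapping $H:X\to Y$ such that*
$$\operatorname{CSur}(F+tH)(\bar z)=(1-t)r,\qquad0\le t\le1 .$$

*Proof.* We may assume that $r>0$.

**Step 1.** Let $\rho>r$ and $\alpha>0$, and let $U$ be a neighborhood of $\bar z$ in $\Gamma$. We show that there are a point $z\in U$, a unit vector $e$ and a $\rho$-Lipschitz function $h$, constant near $\bar x$, such that $\operatorname{CSur}(F+he)(z)\le\alpha$.

Assume the contrary. Put $C=1+(1+\rho)/\alpha$ and $\sigma=1/(2C)$, and fix $0<\varepsilon<\sigma/6$. Choose $\delta$ so that $U$ contains all points of $\Gamma$ within $2\delta$ of $\bar z$.

For $\hat p=(\hat z,\hat y)\in P_\delta$, take a $1$-Lipschitz function $\phi$ on $\mathbb R$ which is constant near $d(\bar x,\hat x)$ and differs from the identity by at most $\varepsilon\hat R/(2\rho)$. The function $\rho\,\phi(d(\cdot,\hat x))$ is $\rho$-Lipschitz and constant near $\bar x$. For all $p=(z,y)$ near $\hat p$ it is within $\varepsilon R$ of $\rho\,d(\cdot,x)$.

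Combining these functions by a locally finite partition of unity on $P_\delta$, we obtain functions $h_p$ with the same three properties. They are jointly continuous, and the Lipschitz constant $\operatorname{Lip}(h_p-h_{p_0})$ tends to zero as $p\to p_0$. The function
$$g(p,z')=h_p(x')+\|v'-y\|$$
satisfies (4).

Fix $p_0=(z_0,y_0)\in P_\delta$ and $z_0'\in\Gamma$ with $d(z_0',z_0)\le R_0/2$. Put $h=h_{p_0}$ and $e=(v_0'-y_0)/\|v_0'-y_0\|$. By assumption, $F+he$ has a solution operator $S$ of rate $\alpha$ near $z_0'$. For $z'$ near $z_0'$ and small $t\ge0$, set $w=v'+h(x')e$ and
$$x_t=S((x',w),w-te),\qquad b=t+h(x_t)-h(x'),\qquad v_t=v'-be .$$
Then $z_t=(x_t,v_t)\in\Gamma$ and $d(z_t,z')=d(x_t,x')+|b|\le Ct$.

Let $e'=(v'-y)/\|v'-y\|$. For $(p,z')$ near $(p_0,z_0')$ and small $t$,
$$\|v_t-y\|\le\|v'-y\|-b+|b|\,\|e-e'\|,$$
$$h_p(x_t)-h_p(x')\le b-t+\operatorname{Lip}(h_p-h)\,d(x_t,x').$$
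On a small enough neighborhood, both $\|e-e'\|$ and $\operatorname{Lip}(h_p-h)$ are at most $1/(2C)$. Adding the two inequalities then gives $g(p,z_t)\le g(p,z')-t/2$. So $g$ descends at rate $\sigma$ at $(p_0,z_0')$. Theorem 2.1 gives $r\ge\rho$, a contradiction.

**Step 2.** We glue the local perturbations as in Ioffe (2003). Apply Step 1 with $\rho=r+1/n$, $\alpha=1/n$ and shrinking neighborhoods, and multiply the resulting function by $r/\rho$. By Proposition 2.1, we obtain points $z_n\to\bar z$, unit vectors $e_n$ and $r$-Lipschitz functions $h_n$, constant near $\bar x$, such that
$$\operatorname{CSur}(F+h_ne_n)(z_n)\le2/n .$$
If $x_n=\bar x$, the left-hand side equals $\operatorname{CSur}F(z_n)$. Since $\operatorname{CSur}F$ is lower semicontinuous and $r>0$, we have $x_n\ne\bar x$ for large $n$.

Pass to a subsequence along which $\mu_n=d(x_n,\bar x)/2$ is positive and decreases by a factor of at least four at each step. Then $d(x_n,x_l)\ge\mu_n+\mu_l$ for $n\ne l$. Put $m_n(x)=r(\mu_n-d(x,x_n))^+$ and
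$$H(x)=\sum_n\max\big\{-m_n(x),\ \min\{h_n(x)-h_n(x_n),\ m_n(x)\}\big\}\,e_n .$$
Each term is $r$-Lipschitz, and at most one is nonzero at any point. If $m_n(x)>0$ and $m_l(x')>0$ with $n\ne l$, then
$$\|H(x)-H(x')\|\le m_n(x)+m_l(x')\le r\,d(x,x').$$
So $H$ is $r$-Lipschitz.

Near $x_n$, the mapping $H$ differs from $h_ne_n$ by a constant. By lower semicontinuity, $\operatorname{CSur}(F+H)(\bar z)=0$. Applying Proposition 2.1 to the passages from $F$ to $F+tH$ and from $F+tH$ to $F+H$ gives the two required inequalities. ∎
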